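\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\C{\mathcal{C}}
\def\Th{\Theta}
\def\lm{\lambda}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\os{\bar s}
\def\ou{\bar u}
\def\olm{\bar\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\dn{\downarrow}
\def\gph{\operatorname{gph}}
\def\epi{\operatorname{epi}}

\begin{document}
\begin{center}
{\bf ISOLATED CALMNESS AND THE COMPLEXITY OF SOLVING KKT SYSTEMS\\ UNDER PARABOLIC REGULARITY AND DERIVABILITY}
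\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Isolated calmness of a Karush-Kuhn-Tucker (KKT) point does not ensure that the SQP method is well defined near it. We ask whether such a point can nevertheless be computed quickly from projections onto the constraint set. If the set is parabolically regular and parabolically derivable at the solution, it can. An explicit iteration with two projections per step converges linearly, at a rate independent of the dimension, and a variant that solves one linear system per step converges superlinearly. Neither method requires local optimality, monotonicity, semismoothness, or generalized Jacobians. If parabolic derivability is dropped at the solution alone, it cannot. With the same bounds on the data and on the calmness modulus, every deterministic method based on projections, strongly convex subproblems, and local derivative information needs, in the worst case, exponentially many calls in the dimension for each additional correct digit.}

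\section{Introduction}

This paper concerns the algorithmic content of {\em isolated calmness} for the KKT system of the problem
\begin{equation}\label{coop}
\min_{x\in\R^n}\;\ph_0(x)\quad\mbox{subject to}\quad f(x)\in\Th,
\end{equation}
where $\ph_0\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$ are twice continuously differentiable and $\Th\subset\R^m$ is closed and convex.

Mohammadi, Mordukhovich and Sarabi \cite{mms} studied this property for sets $\Th$ that are {\em parabolically regular} and {\em parabolically derivable} at the solution. Extending a theorem of Bonnans \cite{bo}, they proved that the basic sequential quadratic programming (SQP) method converges superlinearly to an isolatedly calm KKT point that is a local minimizer. They also showed that without local optimality the SQP subproblems may have no solutions, even for a program in one variable \cite[Example~5.5]{mms}. This leads to the following question.
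\begin{quote}
{\em Does isolated calmness by itself make a KKT point easy to compute by some other method, and do the parabolic assumptions on $\Th$ affect the answer?}
\end{quote}

Available results do not settle it. The Newton theorem of Cibulka, Dontchev and Kruger \cite{cdk} assumes that the iterates exist. Semismooth and semismooth$^*$ Newton methods \cite{qs,go} impose regularity conditions stronger than isolated calmness. The closest work is that of Charisopoulos and Davis \cite{cd}, whose subgradient methods converge linearly and superlinearly to a root of a Lipschitz equation under an error bound. For KKT systems, their root-finding result uses generalized Jacobians of the projection onto $\Th$ and requires this projection to be semismooth. The parabolic assumptions do not imply semismoothness (Example~\ref{nonsemi}).

Our {\em first goal} is to give a positive answer under the parabolic assumptions. We show that two consecutive projections produce an affine function that is at least $3/4$ of the squared residual at the current point and almost zero at the unknown solution. These {\em two-projection cuts} yield:
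\begin{itemize}
\item an explicit iteration that contracts toward the KKT point {\em if and only if} the point is isolatedly calm, with an asymptotic factor that does not depend on $n$ and $m$ (Theorem~\ref{linear});
\item a Q-superlinearly convergent method that uses $O(n+m)$ projections and one linear system per step (Theorem~\ref{super});
\item fast convergence even without isolated calmness, provided that the solution cone of the linearized system contains no line (Theorem~\ref{noline}).
\end{itemize}
The objective function plays no role in the proofs, so these results hold equally for nonmonotone variational inequalities.

Our {\em second goal} is to show that the answer is negative otherwise. Theorem~\ref{lower} gives problems in $\R^n$ that satisfy all the above assumptions, with absolute constants, except for parabolic derivability at the solution. On this class no deterministic method that accesses $\Th$ through projections or strongly convex subproblems can guarantee an asymptotic convergence factor below $1-2^{6-n}$ per call. Thus a second-order assumption at a single point separates a dimension-free cost per digit from an exponential one. We know of no earlier separation of this kind.

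Section~\ref{sect2} collects the definitions and restates isolated calmness as an error bound. Section~\ref{sect3} constructs the cuts. Sections~\ref{sect4} and \ref{sect5} treat linear and superlinear convergence, Section~\ref{sect6} proves the lower bound, and Section~\ref{sect7} lists some remaining questions.

\section{Basic Definitions and Preliminaries}\label{sect2}

We follow the notation of \cite{rw}. Norms are Euclidean, also on product spaces. The closed unit ball is $\B$, and $\B_r(x):=x+r\B$. The tangent cone to a set $\Omega$ at $y\in\Omega$, denoted by $T_\Omega(y)$, consists of the limits of vectors $w_k$ with $y+t_kw_k\in\Omega$ for some $t_k\dn0$. We write $N_\Th$ for the normal cone mapping of $\Th$ and $P$ for the projection onto $\Th$, so that
\begin{equation}\label{minty}
\lm\in N_\Th(y)\iff y=P(y+\lm).
\end{equation}
The {\em graphical derivative} $DN_\Th(\oy,\olm)$ is the mapping whose graph is $T_{\gph N_\Th}(\oy,\olm)$.

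Fix $(\oy,\olm)\in\gph N_\Th$. The {\em critical cone} is $K_\Th(\oy,\olm):=T_\Th(\oy)\cap\{\olm\}^\perp$. The {\em second subderivative} of the indicator function $\delta_\Th$ is
\begin{equation}\label{ssd}
{\rm d}^2\delta_\Th(\oy,\olm)(w):=\liminf_{t\dn0,\;w'\to w}\frac{\delta_\Th(\oy+tw')-t\la\olm,w'\ra}{t^2/2}.
\end{equation}
The set $\Th$ is {\em parabolically regular} at $\oy$ for $\olm$ if, whenever \eqref{ssd} is finite, it is attained along some sequences $t_k\dn0$ and $w_k=w+O(t_k)$. Let $T^2_\Th(\oy,w)$ be the set of limits of vectors $u_k$ with $\oy+t_kw+\frac12t_k^2u_k\in\Th$ for some $t_k\dn0$. The set $\Th$ is {\em parabolically derivable} at $\oy$ for $w$ if $T^2_\Th(\oy,w)\ne\emptyset$ and, for each $u\in T^2_\Th(\oy,w)$, it contains an arc $\oy+tw+\frac12t^2u+o(t^2)$, $t\ge0$.

Let $L(x,\lm):=\ph_0(x)+\la\lm,f(x)\ra$. The solution map of the perturbed KKT system of \eqref{coop} is
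$$
S(v,w):=\big\{(x,\lm)\;\big|\;\nabla_xL(x,\lm)=v,\;\lm\in N_\Th(f(x)+w)\big\}.
$$
A KKT point $(\ox,\olm)\in S(0,0)$ is {\em isolatedly calm} if $\|(x,\lm)-(\ox,\olm)\|\le c\|(v,w)\|$ for some constant $c$, all small $(v,w)$, and all $(x,\lm)\in S(v,w)$ near $(\ox,\olm)$.

We work with the more general system
\begin{equation}\label{sys}
\Psi(z)=0,\quad\lm\in N_\Th(y),\qquad z=(x,y,\lm)\in\R^\nu,\quad\nu:=n+2m,
\end{equation}
where $\Psi$ is a continuously differentiable mapping into a Euclidean space. The KKT system corresponds to
\begin{equation}\label{kkt}
\Psi(x,y,\lm):=\big(\nabla_xL(x,\lm),\,f(x)-y\big).
\end{equation}
A variational inequality $0\in F(y)+N_\Th(y)$ corresponds to $n=0$ and $\Psi(y,\lm):=F(y)+\lm$. Throughout, $\oz=(\ox,\oy,\olm)$ is a solution to \eqref{sys}. Define the {\em residual} and the {\em solution cone of the linearized system} by
\begin{align*}
\rho(z)&:=\big(\|\Psi(z)\|^2+\|P(y+\lm)-y\|^2\big)^{1/2},\\
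\C&:=\big\{d=(\xi,w,\eta)\;\big|\;\nabla\Psi(\oz)d=0,\;\eta\in DN_\Th(\oy,\olm)(w)\big\}.
\end{align*}
The function $\rho$ is locally Lipschitz and vanishes exactly at the solutions to \eqref{sys}. The next statement is standard and holds for every closed convex set $\Th$.

\begin{Proposition}[\bf isolated calmness as an error bound]\label{eb}
We have $d\in\C$ if and only if $\rho(\oz+t_kd_k)=o(t_k)$ for some $t_k\dn0$ and $d_k\to d$. Consequently, $\C=\{0\}$ if and only if there is $\kappa>0$ such that
\begin{equation}\label{EB}
\|z-\oz\|\le\kappa\rho(z)\quad\mbox{for all $z$ near }\oz.
\end{equation}
In the case \eqref{kkt}, these two conditions are equivalent to the isolated calmness of $(\ox,\olm)$.
\end{Proposition}
\begin{proof}
Let $d=(\xi,w,\eta)\in\C$. Choose $t_k\dn0$ and $(w_k,\eta_k)\to(w,\eta)$ with $\olm+t_k\eta_k\in N_\Th(\oy+t_kw_k)$. Then $d_k:=(\xi,w_k,\eta_k)$ has the required property by \eqref{minty}.

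Conversely, suppose that $(x_k,y_k,\lm_k):=\oz+t_kd_k$ has residual $o(t_k)$. Then $\nabla\Psi(\oz)d=0$ and $a_k:=P(y_k+\lm_k)-y_k=o(t_k)$. Since $(y_k+a_k,\lm_k-a_k)\in\gph N_\Th$, we get $d\in\C$.

The second assertion follows by compactness of the unit sphere. The third is the Levy-Rockafellar criterion \cite{dr}, in the form recorded in the proof of \cite[Proposition~4.1]{mms}.
\end{proof}

Accordingly, we call a solution $\oz$ to \eqref{sys} isolatedly calm when \eqref{EB} holds.

\section{Parabolic Regularity and Two-Projection Cuts}\label{sect3}

Our positive results use the following assumptions.\\[1ex]
{\bf(H1)} $\Th$ is parabolically derivable at $\oy$ for every $w\in K_\Th(\oy,\olm)$.\\
{\bf(H2)} $\Th$ is parabolically regular at $\oy$ for $\olm$.\\[1ex]
These are the hypotheses of \cite[Theorem~3.2]{mms}. They differ slightly from the standing assumptions of that paper, which involve all multipliers but only the critical vectors in the range of $\nabla f(\ox)$. The cited theorem, which rests on \cite{mms19}, states that under (H1) and (H2) the mapping $N_\Th$ is {\em proto-differentiable} at $\oy$ for $\olm$. This means that every tangent vector to $\gph N_\Th$ at $(\oy,\olm)$ is the right derivative of an arc in $\gph N_\Th$ starting at that point. We need the following well-known consequence.

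\begin{Proposition}[\bf expansion of the projection]\label{dd}
Assume {\rm(H1)} and {\rm(H2)}, and put $\os:=\oy+\olm$. Then there is a positively homogeneous mapping $P'\colon\R^m\to\R^m$ such that
\begin{equation}\label{D}
P(\os+h)=\oy+P'(h)+R(h),\qquad\sigma(t):=\sup_{0<\|h\|\le t}\frac{\|R(h)\|}{\|h\|}\to0\;\mbox{ as }\;t\dn0.
\end{equation}
\end{Proposition}
\begin{proof}
By \eqref{minty}, $\gph P$ is the image of $\gph N_\Th$ under the linear isomorphism $(y,\lm)\mapsto(y+\lm,y)$. Fix $h$, and let $w$ be a cluster point of the bounded quotients $[P(\os+th)-\oy]/t$ as $t\dn0$. Then $(h,w)$ is tangent to $\gph P$. Hence there is an arc $s(t)=\os+th+o(t)$ with $P(s(t))=\oy+tw+o(t)$. As $P$ is nonexpansive, the quotients converge to $w=:P'(h)$. They are nonexpansive in $h$, so the convergence is uniform on the unit sphere.
\end{proof}

Assumptions (H1) and (H2) enter our proofs only through \eqref{D}, and they may be replaced by \eqref{D} everywhere below. For sharper rates we use the following condition, where $\alpha\in(0,1]$.\\[1ex]
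{\bf(H$_\alpha$)} We have \eqref{D} with $\sigma(t)=O(t^\alpha)$, and $\|\nabla\Psi(z)-\nabla\Psi(\oz)\|=O(\|z-\oz\|^\alpha)$.\\[1ex]
The requirement on $\sigma$ holds with $\alpha=1$ for polyhedra, the second-order cone and the semidefinite cone \cite{css,ss}. It holds with some $\alpha>0$ for every semialgebraic set $\Th$ \cite{bdl}. We set $\sigma(0):=0$.

\begin{Lemma}[\bf trapezoid estimate for normal vectors]\label{trap}
Assume {\rm(H1)} and {\rm(H2)}. If $\lm\in N_\Th(y)$ and $h:=y+\lm-\os$, then
$$
\big|\la\lm+\olm,\,y-\oy\ra\big|\le2\sigma(\|h\|)\|h\|^2.
$$
\end{Lemma}
\begin{proof}
Put $\lm(t):=\os+th-P(\os+th)=\olm+t(h-P'(h))-R(th)$, so that $\lm(0)=\olm$ and $\lm(1)=\lm$. The function $\frac12\|s-P(s)\|^2$ has gradient $s-P(s)$, and therefore
$$
\|\lm\|^2-\|\olm\|^2=2\int_0^1\la\lm(t),h\ra\,dt.
$$
Since $y-\oy=h-(\lm-\olm)$, it follows that
$$
\la\lm+\olm,y-\oy\ra=\Big\la\lm(1)+\lm(0)-2\int_0^1\lm(t)\,dt,\;h\Big\ra=\Big\la2\int_0^1R(th)\,dt-R(h),\;h\Big\ra.
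$$
Now use $\|R(th)\|\le t\sigma(\|h\|)\|h\|$.
\end{proof}

The expression in Lemma~\ref{trap} is affine in the unknown pair $(\oy,\olm)$ apart from the term $\la\olm,\oy\ra$. This term cancels when the expressions for two points of $\gph N_\Th$ are subtracted. It remains to choose two points for which the resulting affine function is informative.

\begin{Definition}[\bf two-projection cut]\label{cut}
Given $z=(x,y,\lm)$, compute
$$
y':=P(y+\lm),\qquad y'':=P(y'+\lm),\qquad a:=y'-y,\qquad b:=y''-y',
$$
and put
\begin{align*}
V(z)&:=\nabla\Psi(z)^*\Psi(z)+(0,\;b-a,\;b),\\
\vt(z)&:=\|\Psi(z)\|^2+\|a\|^2+\la2\lm-a-b,\,b\ra.
\end{align*}
The {\sc cut} at $z$ is the affine function $\ell_z(\zeta):=\vt(z)+\la V(z),\zeta-z\ra$, $\zeta\in\R^\nu$.
\end{Definition}

For KKT systems, a cut costs two projections, first derivatives of the data, and one product of the Hessian of the Lagrangian with a vector.

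\begin{Theorem}[\bf basic properties of cuts]\label{cuts}
{\bf(i)} For every closed convex set $\Th$ and every $z$ we have
$$
\tfrac34\rho(z)^2\le\vt(z)\le\tfrac54\rho(z)^2\quad\mbox{and}\quad\|V(z)\|^2\le\big(1+\|\nabla\Psi(z)\|^2\big)\rho(z)^2.
$$
{\bf(ii)} Under {\rm(H1)} and {\rm(H2)} we have
\begin{equation}\label{eps}
\ve(t):=\sup_{0<\|z-\oz\|\le t}\frac{|\ell_z(\oz)|}{\|z-\oz\|^2}\to0\;\mbox{ as }\;t\dn0.
\end{equation}
Under {\rm(H$_\alpha$)} we have $\ve(t)=O(t^\alpha)$.
\end{Theorem}
\begin{proof}
By \eqref{minty}, $\lm':=\lm-a\in N_\Th(y')$ and $\lm'':=\lm-b\in N_\Th(y'')$. Thus $\la\lm',b\ra\le0\le\la\lm'',b\ra$, and so
$$
|\la2\lm-a-b,b\ra|=|\la\lm'+\lm'',b\ra|\le\la\lm''-\lm',b\ra=\la a-b,b\ra\le\tfrac14\|a\|^2.
$$
Since $\rho(z)^2=\|\Psi(z)\|^2+\|a\|^2$, the bounds on $\vt$ follow. The same line shows that $\la a-b,b\ra\ge0$, whence $\|a-b\|^2+\|b\|^2\le\|a\|^2$. Therefore $\|V(z)\|\le\|\nabla\Psi(z)\|\,\|\Psi(z)\|+\|a\|$, and the Cauchy-Schwarz inequality completes the proof of (i).

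To prove (ii), consider the function
$$
(\hat y,\hat\lm)\mapsto\la\lm''+\hat\lm,y''-\hat y\ra-\la\lm'+\hat\lm,y'-\hat y\ra.
$$
It is affine with gradient $(\lm'-\lm'',y''-y')=(b-a,b)$. Its value at $(y,\lm)$ is
$$
\la2\lm-b,a+b\ra-\la2\lm-a,a\ra=\|a\|^2+\la2\lm-a-b,b\ra.
$$
Comparison with Definition~\ref{cut} gives the identity
$$
\ell_z(\oz)=\big\la\Psi(z),\Psi(z)+\nabla\Psi(z)(\oz-z)\big\ra+\la\lm''+\olm,y''-\oy\ra-\la\lm'+\olm,y'-\oy\ra.
$$
Let $t:=\|z-\oz\|$. Since $\Psi(\oz)=0$, the first term is $o(t^2)$, and it is $O(t^{2+\alpha})$ under (H$_\alpha$). Next, $y'+\lm'=y+\lm$ lies within $2t$ of $\os$. Hence $\|y'-\oy\|\le2t$, and $y''+\lm''=y'+\lm$ lies within $3t$ of $\os$. By Lemma~\ref{trap}, the last two terms together are at most $26\,\sigma(3t)t^2$ in absolute value.
\end{proof}

\begin{Remark}[\bf origins of the construction]
Lemma~\ref{trap} is an approximate Euler identity for the squared distance function. Jacobson and Oksman \cite{jo} used Euler's identity to obtain linear equations for the minimizer of a smooth function. The vector $V(z)$ imitates the gradient of $\frac12\rho^2$: the product $\nabla P(y+\lm)^*a$, which need not exist, is replaced by the difference $b=P(y+\lm+a)-P(y+\lm)$. Replacing an adjoint derivative by a forward one is suggested by the derivative-coderivative inclusion used in \cite[Theorem~5.6]{mms}.
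\end{Remark}

\section{Isolated Calmness and Linear Convergence}\label{sect4}

The cuts lead to the explicit iteration
\begin{equation}\label{iter}
z_{k+1}:=z_k-\tau V(z_k),\qquad k=0,1,\ldots.
\end{equation}
Put $M:=(1+\|\nabla\Psi(\oz)\|^2)^{1/2}$. Unlike the second-order characterizations in \cite[Theorem~4.2]{mms}, the following ones do not involve local optimality.

\begin{Theorem}[\bf algorithmic characterizations of isolated calmness]\label{linear}
Assume {\rm(H1)} and {\rm(H2)}, and let $0<\tau\le3/(4M^2)$. The following assertions are equivalent:\\[1ex]
{\bf(i)} The solution $\oz$ is isolatedly calm.\\[1ex]
{\bf(ii)} There is $c>0$ such that $\la V(z),z-\oz\ra\ge c\|z-\oz\|^2$ for all $z$ near $\oz$.\\[1ex]
{\bf(iii)} There is $q<1$ such that $\|z-\tau V(z)-\oz\|\le q\|z-\oz\|$ for all $z$ near $\oz$.\\[1ex]
If \eqref{EB} holds with constant $\kappa$, then \eqref{iter} converges to $\oz$ from every sufficiently close starting point, and
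\begin{equation}\label{rate}
\|z_{k+1}-\oz\|^2\le\Big(1-\frac{3\tau}{4\kappa^2}+o(1)\Big)\|z_k-\oz\|^2.
\end{equation}
\end{Theorem}
\begin{proof}
Let $t:=\|z-\oz\|\to0$. Since $\rho(z)=O(t)$, Theorem~\ref{cuts} gives
$$
\la V(z),z-\oz\ra=\vt(z)-\ell_z(\oz)\ge\tfrac34\rho(z)^2-o(t^2),\qquad\|V(z)\|^2\le M^2\rho(z)^2+o(t^2).
$$
Under \eqref{EB}, the first estimate yields (ii). The two estimates together yield
$$
\|z-\tau V(z)-\oz\|^2\le t^2-\tau\big(\tfrac32-\tau M^2\big)\rho(z)^2+o(t^2)\le\Big(1-\frac{3\tau}{4\kappa^2}+o(1)\Big)t^2.
$$
This proves (iii), and then the convergence and \eqref{rate} by induction.

Conversely, (ii) implies $ct\le\|V(z)\|$, and (iii) implies $(1-q)t\le\tau\|V(z)\|$. Since $\|V(z)\|\le2M\rho(z)$ near $\oz$, either inequality gives \eqref{EB}.
\end{proof}

With $\tau=3/(4M^2)$, halving the error eventually takes $O(M^2\kappa^2)$ projections, whatever the dimension.

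\begin{Example}[\bf convergence where SQP is not well defined]
The program in \cite[Example~5.5]{mms} minimizes $-\frac12x^2+\frac16x^3$ subject to $x\ge0$. Its SQP subproblems have no KKT points for small $x_k\ne0$. Here $\Psi(z)=(\lm-x+\frac12x^2,\,x-y)$ and $\oz=0$. A vector $(\xi,w,\eta)\in\C$ satisfies $\xi=w=\eta$ and $\eta\le0\le w$, so $\C=\{0\}$. Thus \eqref{iter} converges locally and linearly to the origin.
\end{Example}

The next example shows that our assumptions go beyond those of \cite{cd,qs}.

\begin{Example}[\bf failure of semismoothness under (H1) and (H2)]\label{nonsemi}
Let $\Th\subset\R^2$ be the epigraph of $g(u):=u^2+u^4\sin(1/u)$, $|u|\le1/10$, where $g(0):=0$. For $u\ne0$ we have
$$
g''(u)=2-\sin(1/u)-6u\cos(1/u)+12u^2\sin(1/u)>0,
$$
and $g'$ is continuous, so $\Th$ is convex. Take $\oy=(0,0)$ and $\olm=(0,-1)$. The critical vectors are $w=(h,0)$. Since $g(u)=u^2+O(u^4)$, we get $T^2_\Th(\oy,w)=\R\times[2h^2,\infty)$, and each element is realized by an arc. The value of \eqref{ssd} is $2h^2$, attained along the boundary. Hence (H1) and (H2) hold.

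For small $t$ we have $P(t,-1)=(u,g(u))$, where $u+(1+g(u))g'(u)=t$. Thus $du/dt=1/(3-\sin(1/u)+o(1))$ has no limit as $t\dn0$, and $P$ is not semismooth at $\os=(0,-1)$.
\end{Example}

\section{Superlinear Convergence without Subproblems}\label{sect5}

Each cut is a linear equation that $\oz$ almost satisfies. We now collect enough independent equations to determine $\oz$. Charisopoulos and Davis \cite{cd} accelerate Polyak's subgradient method in this way. We choose the trial points differently and in symmetric pairs, which allows us to dispense with the error bound.

\begin{Algorithm}[\bf localization step]\label{loc}
The input is a point $z\in\R^\nu$ and a radius $r>0$.\\[1ex]
{\bf1.} For $i=1,\ldots,\nu$, choose a unit vector $d_i$ orthogonal to $c_1,\ldots,c_{i-1}$ and put
$$
z_i^\pm:=z\pm rd_i,\qquad c_i:=\big[V(z_i^+)-V(z_i^-)\big]/r.
$$
{\bf2.} Compute the {\em pivot} $\pi:=\min_i\la c_i,d_i\ra$.\\[1ex]
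{\bf3.} If $\pi>0$, return the solution $\hat z$ to the linear system $\ell_{z_i^+}(\hat z)=\ell_{z_i^-}(\hat z)$, $i=1,\ldots,\nu$.
\end{Algorithm}

\begin{Theorem}[\bf solvability and accuracy of the localization step]\label{step}
Assume {\rm(H1)} and {\rm(H2)}.\\[1ex]
{\bf(i)} There is $C_1>0$ with the following property. If $t:=r+\|z-\oz\|$ is sufficiently small and $\pi>0$, then $\hat z$ exists, is unique, and satisfies
\begin{equation}\label{acc}
\|\hat z-\oz\|\le C_1\Big(\frac{t}{\pi r}\Big)^{\nu}\ve(t)\,t.
\end{equation}
{\bf(ii)} The cone $\C$ contains no line through the origin, i.e.,
\begin{equation}\label{pointed}
\C\cap(-\C)=\{0\},
\end{equation}
if and only if there are $\theta\in(0,1]$ and $\gamma,\bar r>0$ such that $\pi\ge\gamma$ whenever $r\le\bar r$ and $\|z-\oz\|\le\theta r$, for all admissible choices of the vectors $d_i$.
\end{Theorem}
\begin{proof}
By Theorem~\ref{cuts}(i), there are a ball around $\oz$ and a constant $C\ge1$ such that, on this ball, $\rho$ is $C$-Lipschitz and $\|V(\zeta)\|\le C\|\zeta-\oz\|$. We take $t$ small enough for all points below to lie in this ball.

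Let $A$ be the matrix with rows $c_i$. The distance from $c_i$ to the span of the preceding rows is at least $\la c_i,d_i\ra$. Hence $|\det A|\ge\pi^\nu$, and the linear system, whose matrix is $rA$, has a unique solution. Since $\|c_i\|\le2Ct/r$, we have
$$
\|A^{-1}\|\le\frac{\|A\|^{\nu-1}}{|\det A|}\le\Big(\frac{2C\sqrt\nu\,t}{r}\Big)^{\nu-1}\pi^{-\nu}.
$$
Moreover, $r|\la c_i,\hat z-\oz\ra|=|\ell_{z_i^+}(\oz)-\ell_{z_i^-}(\oz)|\le2\ve(t)t^2$ by \eqref{eps}. These two estimates prove (i).

Suppose next that \eqref{pointed} holds. By Proposition~\ref{eb} and compactness, there is $\gamma>0$ such that
$$
\rho(\oz+rd)^2+\rho(\oz-rd)^2\ge2\gamma r^2\quad\mbox{for all unit vectors $d$ and all small }r>0.
$$
Let $\|z-\oz\|\le\theta r$ with $\theta\le1$. Then $\|z_i^\pm-\oz\|\le2r$ and $\rho(z_i^\pm)^2\ge\rho(\oz\pm rd_i)^2-3C^2\theta r^2$. Theorem~\ref{cuts} gives
\begin{align*}
\la V(z_i^\pm),z_i^\pm-z\ra&=\vt(z_i^\pm)-\ell_{z_i^\pm}(\oz)+\la V(z_i^\pm),\oz-z\ra\\
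&\ge\tfrac34\rho(z_i^\pm)^2-4\ve(2r)r^2-2C\theta r^2.
\end{align*}
The left-hand sides for the two signs add up to $r^2\la c_i,d_i\ra$. Therefore
$$
\la c_i,d_i\ra\ge\tfrac32\gamma-9C^2\theta-8\ve(2r),
$$
which is at least $\gamma$ when $\theta$ and $r$ are small.

Conversely, suppose that $\pm d\in\C$ for a unit vector $d$. The function $\rho$ is locally Lipschitz and, by \eqref{D}, directionally differentiable at $\oz$. Proposition~\ref{eb} thus gives $\rho(\oz\pm rd)=o(r)$. For $z=\oz$ and $d_1=d$, Theorem~\ref{cuts}(i) shows that $c_1\to0$ as $r\dn0$. Hence the pivot has no positive lower bound.
\end{proof}

Under isolated calmness the residual tells us which radius to use, and no constants need to be known.

\begin{Algorithm}[\bf cut method]\label{alg}
Choose $z_0$, and set $k:=0$ and $T:=1$.\\[1ex]
{\bf1.} If $\rho(z_k)=0$, stop.\\[1ex]
{\bf2.} Run Algorithm~\ref{loc} with $z=z_k$ and $r=T\rho(z_k)$. If $\pi<1/T$, double $T$ and repeat this step.\\[1ex]
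{\bf3.} Set $z_{k+1}:=\hat z$, replace $k$ by $k+1$, and return to Step~1.
\end{Algorithm}

\begin{Theorem}[\bf superlinear convergence under isolated calmness alone]\label{super}
Assume {\rm(H1)} and {\rm(H2)}, and let $\oz$ be isolatedly calm. Then for every $z_0$ sufficiently close to $\oz$, Algorithm~{\rm\ref{alg}} is well defined and doubles $T$ only finitely many times. It either stops at $\oz$ or generates a sequence converging to $\oz$ with
$$
\|z_{k+1}-\oz\|=o\big(\|z_k-\oz\|\big).
$$
Each iteration without doubling takes $4\nu+1$ projections and the solution of one $\nu\times\nu$ linear system. Under {\rm(H$_\alpha$)} we have $\|z_{k+1}-\oz\|=O(\|z_k-\oz\|^{1+\alpha})$.
\end{Theorem}
\begin{proof}
Since $\C=\{0\}$, Theorem~\ref{step}(ii) provides constants $\theta,\gamma,\bar r$. Let $T^*\ge\max\{1,\kappa/\theta,1/\gamma\}$ be a power of two. Suppose that iteration $k$ starts with $T\le T^*$ and that $e_k:=\|z_k-\oz\|>0$ is small. If $T$ reaches $T^*$, then $r=T^*\rho(z_k)\le\bar r$ and $e_k\le\kappa\rho(z_k)\le\theta r$, so $\pi\ge\gamma\ge1/T^*$. Thus Step~2 ends with $T\le T^*$.

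For the accepted step we have $\pi r\ge\rho(z_k)$ and $t=r+e_k\le(T^*+\kappa)\rho(z_k)$. Since $\rho(z_k)=O(e_k)$, estimate \eqref{acc} gives
$$
e_{k+1}\le C_2\,\ve(C_2e_k)\,e_k
$$
with $C_2$ independent of $k$. For small $e_0$, induction shows that $e_{k+1}\le e_k/2$ and $T\le T^*$ throughout. The rates now follow from Theorem~\ref{cuts}(ii).
\end{proof}

With radii chosen in advance, isolated calmness can be weakened to \eqref{pointed}.

\begin{Theorem}[\bf fast convergence without an error bound]\label{noline}
Assume {\rm(H1)}, {\rm(H2)} and \eqref{pointed}, and take $\theta$ from Theorem~{\rm\ref{step}(ii)}. Let $r_k\dn0$ satisfy $\ve(2r_k)r_k=o(r_{k+1})$. Then the following holds for all sufficiently large $j$. If $\|z_j-\oz\|\le\theta r_j$ and $z_{k+1}$ is the output of Algorithm~{\rm\ref{loc}} for $(z_k,r_k)$, $k\ge j$, then the iterates are well defined and
$$
\|z_k-\oz\|\le\theta r_k\quad\mbox{for all }k\ge j.
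$$
The radii $r_k=q^k$ are admissible for every $q\in(0,1)$. Under {\rm(H$_\alpha$)}, so are the radii $r_k=2^{-p^k}$ for every $p\in(1,1+\alpha)$.
\end{Theorem}
\begin{proof}
Let $k$ be large and $\|z_k-\oz\|\le\theta r_k$. Then $\pi\ge\gamma$ and $t\le2r_k$, so \eqref{acc} gives
$$
\|z_{k+1}-\oz\|\le2C_1(2/\gamma)^\nu\ve(2r_k)r_k\le\theta r_{k+1}.
$$
The estimate follows by induction. The two choices of radii are admissible by Theorem~\ref{cuts}(ii).
\end{proof}

\begin{Remark}[\bf comparison with known convergence results]
{\bf(i)} For semismooth projections with available generalized Jacobians, linear and superlinear convergence under \eqref{EB} is known from \cite[Theorem~2.1 and Corollary~2.4]{cd}. Theorems~\ref{linear} and \ref{super} remove both requirements. They do not cover the nonisolated solution sets that are also treated in \cite{cd}.

{\bf(ii)} Condition \eqref{pointed} allows critical multipliers. For the minimization of $x^3/3$ subject to $x\ge0$, the cone $\C$ at the origin is the ray $\{(\xi,\xi,0)\mid\xi\ge0\}$. The basic SQP method gives only $x_{k+1}=x_k/2$ for $x_k>0$, whereas Theorem~\ref{noline} gives every R-order below $2$. For complementarity systems, \eqref{pointed} corresponds to the weak regularity used in the active-set method of Daryina, Izmailov and Solodov \cite{dis}. Related weak conditions underlie the Newton-type methods for semidefinite programs in \cite{fdl,bdfl}. Those methods use index sets or the spectral structure of the cone. Algorithm~\ref{loc} uses only values of $P$.
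\end{Remark}

\section{Exponential Lower Bound without Parabolic Derivability}\label{sect6}

We now show that (H1) is needed not only by our methods but by a very broad class of methods. Consider the special case of \eqref{coop} given by
\begin{equation}\label{hard}
\min\;\ph_0(x):=\mu-\tfrac12\|u\|^2\quad\mbox{subject to}\quad x=(u,\mu)\in\Th\subset\R^{n-1}\times\R.
\end{equation}
Here $f$ is the identity, so all the usual constraint qualifications hold. The mapping \eqref{kkt} is $\Psi(z)=(\nabla\ph_0(x)+\lm,\,x-y)$, and $\|\nabla\Psi\|\le2$.

\begin{Definition}[\bf oracle methods]
An {\sc oracle method} for \eqref{hard} is a deterministic procedure that receives a starting point and acts as follows for $k=1,2,\ldots$. Using the information gathered so far, it chooses a strongly convex function $Q_k\colon\R^n\to\R$. It is told the minimizer of $Q_k$ over $\Th$ and the germ of $\Th$ at this minimizer. It then outputs a point $x_k\in\R^n$. Here two sets have the same germ at a point if they coincide in some neighborhood of it.
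\end{Definition}

One call can deliver a projection together with all its generalized derivatives, or the solution of an SQP subproblem with any positive definite matrix. Computation between calls is unrestricted. The methods of Sections~\ref{sect4} and \ref{sect5} are of this type. The basic SQP method is not: its subproblem for \eqref{hard} is the nonconvex problem \eqref{hard} itself.

\begin{Theorem}[\bf exponential cost per digit]\label{lower}
There is an absolute constant $\kappa_0$ with the following property. For every $n\ge4$ and every oracle method there is a closed convex set $\Th\subset\R^n$ such that:\\[1ex]
{\bf(i)} The KKT system of \eqref{hard} has exactly one solution $\oz$, and \eqref{EB} holds with $\kappa=\kappa_0$.\\[1ex]
{\bf(ii)} The boundary of $\Th$ is of class $C^{1,1}$, and of class $C^\infty$ away from $\oy$. Assumption {\rm(H2)} holds.\\[1ex]
{\bf(iii)} There are starting points $z^j\to\oz$ from each of which the outputs of the method satisfy
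$$
\liminf_{k\to\infty}\|x_k-\ox\|^{1/k}\ge1-2^{6-n}.
$$
\end{Theorem}
\begin{proof}
We construct a family of sets satisfying (i) and (ii), and show that almost every member satisfies (iii).

{\em Step 1: nested balls.} Put $N:=2^{n-1}$. Take a maximal subset of $\frac14\B\subset\R^{n-1}$ with pairwise distances greater than $\frac18$. The balls of radius $\frac18$ around its points cover $\frac14\B$, so it has at least $N$ points. Let $E$ consist of $N$ of them. For a sequence $\omega=(\omega_1,\omega_2,\ldots)$ in $E$, define
$$
\delta_l:=16^{-l},\qquad p_0:=0,\qquad p_{l+1}:=p_l+\delta_l\omega_{l+1},\qquad B_l:=\B_{\delta_l}(p_l).
$$
Then $B_{l+1}\subset\B_{5\delta_l/16}(p_l)$. Given $\omega_1,\ldots,\omega_l$, the $N$ possible balls $B_{l+1}$ are pairwise disjoint. The balls $B_l$ have a single common point $\ou$, and
\begin{equation}\label{far}
\|u-\ou\|\ge\delta_l/2\quad\mbox{whenever }u\notin B_l.
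\end{equation}

{\em Step 2: the sets.} Fix a nonincreasing $C^\infty$ function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $e_1$ be the first coordinate vector and $\beta(u):=\la e_1,u\ra\chi(\|u\|)$. Then
$$
\partial_1\beta\le1\quad\mbox{and}\quad\|\nabla^2\beta\|\le L_0:=3\|\chi'\|_\infty+\|\chi''\|_\infty,
$$
where $L_0$ does not depend on $n$. Put $c_0:=1/(2L_0)$ and
\begin{equation}\label{psi}
\psi(u):=c_0\Big[\tfrac{16}{15}\la e_1,u\ra-\sum_{l=0}^\infty\delta_l^2\,\beta\Big(\frac{u-p_l}{\delta_l}\Big)\Big],\qquad g:=\tfrac12\|\cdot\|^2+\psi,\qquad\Th_\omega:=\epi g.
\end{equation}
The series converges uniformly together with its gradient, and it is locally finite away from $\ou$. The Hessian of its $l$th term is supported in the annulus $\delta_l/2\le\|u-p_l\|\le\delta_l$, and these annuli are pairwise disjoint. Hence $\nabla\psi$ is $\frac12$-Lipschitz. Thus $g$ is convex and has the smoothness claimed in (ii).

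Let $g^l$ and $\Th^l_\omega$ be obtained by keeping only the terms $0,\ldots,l$ of the series. They are convex for the same reason and depend only on $\omega_1,\ldots,\omega_l$. Moreover,
\begin{equation}\label{agree}
\Th_\omega\mbox{ and }\Th_\omega^l\mbox{ coincide outside the closed set }B_{l+1}\times\R.
\end{equation}

{\em Step 3: proof of {\rm(i)}.} We have $\sum_l\delta_l=\frac{16}{15}$, and $\nabla\beta=e_1$ on $\frac12\B$. Hence $\nabla\psi(\ou)=0$ and
$$
\partial_1\psi(u)=c_0\sum_{l}\delta_l\Big[1-\partial_1\beta\Big(\frac{u-p_l}{\delta_l}\Big)\Big]\ge c_0\sum_{l:\,u\notin B_l}\delta_l.
$$
So $\ou$ is the only zero of $\nabla\psi$. If $u\in B_l\setminus B_{l+1}$, then $\|u-\ou\|\le2\delta_l=32\delta_{l+1}$. Consequently,
\begin{equation}\label{grad}
\|u-\ou\|\le(32/c_0)\|\nabla\psi(u)\|\quad\mbox{for all }u\in B_0.
\end{equation}
The KKT conditions for \eqref{hard} read $\lm=(u,-1)$, $\mu=g(u)$ and $\nabla\psi(u)=0$. Their only solution is $\ox=\oy=(\ou,g(\ou))$, $\olm=(\ou,-1)$.

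Take $z$ near $\oz$, and put $\rho:=\rho(z)$, $y':=P(y+\lm)$ and $\lm':=y+\lm-y'$. The normal vector $\lm'$ is near $\olm\ne0$. Hence $y'=(u,g(u))$ and $\lm'=s(\nabla g(u),-1)$ for some $u$ near $\ou$ and $s>0$. Since $\|x-y'\|\le2\rho$, $\|\lm-\lm'\|\le\rho$, and $\nabla\ph_0$ is nonexpansive, we get $\|\nabla\ph_0(y')+\lm'\|\le4\rho$. In components,
$$
\|s\nabla g(u)-u\|\le4\rho\quad\mbox{and}\quad|1-s|\le4\rho.
$$
We have $\|\nabla g\|\le1$ near $\ou$, because $\nabla g(\ou)=\ou\in\frac5{16}\B$. Therefore $\|\nabla\psi(u)\|=\|\nabla g(u)-u\|\le8\rho$, and \eqref{grad} gives $\|y'-\oy\|\le2\|u-\ou\|\le512\rho/c_0$. Each of $\|x-\ox\|$, $\|y-\oy\|$ and $\|\lm-\olm\|$ is at most $\|y'-\oy\|+3\rho$. This proves (i) with $\kappa_0:=\sqrt3\,(512/c_0+3)$.

{\em Step 4: proof of {\rm(H2)}.} If \eqref{ssd} is finite at $w$, then $w=(h,\la\nabla g(\ou),h\ra)$ for some $h$. For $w'=(h',\mu')$, the quotient in \eqref{ssd} is at least
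$$
\Delta_t(h'):=\frac{g(\ou+th')-g(\ou)-t\la\nabla g(\ou),h'\ra}{t^2/2},
$$
with equality when $\oy+tw'$ is a boundary point of $\Th_\omega$. Since $\nabla g$ is Lipschitz, the functions $\Delta_t$ are Lipschitz on bounded sets uniformly in $t$. Choose $t_k\dn0$ with $\Delta_{t_k}(h)\to\liminf_{t\dn0}\Delta_t(h)$. Then \eqref{ssd} is attained along
$$
w_k:=\big(h,\,[g(\ou+t_kh)-g(\ou)]/t_k\big)=w+O(t_k).
$$
This completes the proof of (ii).

{\em Step 5: counting successful runs.} Define the starting points
$$
z^j:=\big((p_j,g^j(p_j)),\,(p_j,g^j(p_j)),\,(p_j,-1)\big).
$$
They converge to $\oz$, and $z^j$ depends only on $\omega_1,\ldots,\omega_j$. Fix $j$, these first $j$ entries, and integers $k,l\ge1$. Run the method from $z^j$ on $\Th_\omega$. Let $u^1,\ldots,u^k$ be the $u$-components of the first $k$ minimizers returned by the oracle, and let $u^{k+1}$ be the $u$-component of the output $x_k$. Call $\omega$ {\em successful}\/ if $u^{k+1}\in B_{j+l}$. A successful $\omega$ has the hitting times
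$$
k_i:=\min\{r\mid u^r\in B_{j+i}\},\qquad1\le k_1\le\cdots\le k_l\le k+1.
$$
We claim that these times determine $\omega_{j+1},\ldots,\omega_{j+l}$.

Let $\omega$ and $\omega'$ be successful with the same hitting times. Suppose inductively that their first $j+i-1$ entries agree, where $1\le i\le l$. They then have a common truncated set $\Omega:=\Th^{j+i-1}_\omega=\Th^{j+i-1}_{\omega'}$. Let $B$ and $B'$ be their balls of level $j+i$.

Consider a call $r<k_i$ in either run. By \eqref{agree}, the true set coincides with $\Omega$ near the returned point. By convexity, this point is the unique minimizer of $Q_r$ over $\Omega$, and the returned germ is that of $\Omega$. Induction on $r$ shows that the two runs receive identical answers to all calls $r<k_i$.

If $k_i=k+1$, the two outputs $x_k$ therefore agree, and their common $u$-component lies in $B\cap B'$. If $k_i\le k$, both runs choose the same function $Q_{k_i}$. Let $(u,\mu)$ minimize it over $\Omega$. If $u\notin B$, then by \eqref{agree} and convexity $(u,\mu)$ also minimizes $Q_{k_i}$ over $\Th_\omega$, contrary to the definition of $k_i$. Hence $u\in B$, and likewise $u\in B'$. In both cases $B\cap B'\ne\emptyset$, which forces $\omega_{j+i}=\omega'_{j+i}$. The claim is proved.

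{\em Step 6: proof of {\rm(iii)}.} Let the entries of $\omega$ be independent and uniformly distributed in $E$. There are $\binom{k+l}{l}$ possible lists of hitting times. By Step~5, applied to each choice of the first $j$ entries, the successful sequences lie in a finite union of cylinder sets of total probability at most $\binom{k+l}{l}N^{-l}$. Choose $l=l_k:=\lceil8k/N\rceil$. Since $N\ge8$,
$$
\binom{k+l}{l}N^{-l}\le\Big(\frac{{\rm e}\,(k/l+1)}{N}\Big)^{l}\le({\rm e}/4)^{8k/N}.
$$
These bounds are summable in $k$. By the Borel-Cantelli lemma, almost every $\omega$ is, for each $j$, successful for only finitely many $k$. Fix such an $\omega$. Then \eqref{far} gives $\|x_k-\ox\|\ge\frac12\,16^{-j-l_k}$ for all large $k$. Therefore
$$
\liminf_{k\to\infty}\|x_k-\ox\|^{1/k}\ge16^{-8/N}\ge1-\frac{8\ln16}{N}\ge1-2^{6-n},
$$
and the set $\Th:=\Th_\omega$ has all the required properties.
\end{proof}

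\begin{Remark}[\bf the separation and comparison with known lower bounds]
{\bf(i)} Consider the problems \eqref{hard} that satisfy (H2) and \eqref{EB} with $\kappa=\kappa_0$. If (H1) also holds, then by Theorem~\ref{linear} with $\tau=3/20$, the asymptotic convergence factor of \eqref{iter} per projection is at most
$$
\big(1-9/(80\kappa_0^2)\big)^{1/4}<1
$$
in every dimension. For Algorithm~\ref{alg} the factor is zero. Without (H1), no oracle method can guarantee a factor below $1-2^{6-n}$. Since $\partial_1\psi>0$ away from $\ou$, the hard KKT points are not local minimizers, just as in \cite[Example~5.5]{mms}.

{\bf(ii)} Hiding a perturbation in one of exponentially many disjoint balls is a classical device in global optimization \cite{ny}, and exponential lower bounds are also known for Brouwer fixed points \cite{hpv}. Those results concern global search. The construction \eqref{psi} repeats the device at every scale while preserving convexity of $\Th$ and a fixed error bound. The difficulty therefore persists asymptotically, on one fixed problem, and from starting points arbitrarily close to its unique KKT point.
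\end{Remark}

\section{Conclusions}\label{sect7}

Under parabolic regularity and derivability, every isolatedly calm KKT point can be computed from projections at a dimension-free linear rate, and superlinearly with one linear system per step. The same is true for nonmonotone variational inequalities. Without parabolic derivability, the worst-case cost per digit is exponential in the dimension for every oracle method.

Our convergence theorems are local. The neighborhoods depend on the remainder in \eqref{D}, and our bound \eqref{acc}, unlike the rate \eqref{rate}, deteriorates quickly with the dimension. Improving that bound and globalizing the methods are natural next steps. We also do not know whether the quadratic dependence on $\kappa$ in \eqref{rate} is optimal.

\end{document}
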